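# Dimension Reduction One Weight at a Time in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods of sufficient dimension reduction for a binary response fit a cost-weighted classifier for each weight and pool the resulting directions. We ask what can be concluded when each weighted Bayes rule uses at most $k$ linear combinations of the $p$ predictors, with no restriction on how they change with the weight. The central subspace can then be all of $\mathbb R^p$. We show that a $\beta$-Hölder class probability can nevertheless be estimated with squared error $n^{-2\beta/(2\beta+k)+o(1)}$, for every $k$ and $\beta$, and that this exponent is optimal. When the model holds on all of $\mathbb R^p$, we characterize the possible families of subspaces: they cannot rotate, and they share a direction. Consequently, $k$ sequentially chosen projections are sufficient for the response. In this case we determine the minimax risk jointly in $n$ and $p$. Up to logarithms, it is $n^{-2\beta/(2\beta+k)}+(p/n)^{2\beta/(2\beta+\min\{\beta,k-1\})}$.

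**Keywords:** central subspace, cost-weighted classification, level set, metric entropy, minimax rate

## 1. Introduction

Let $Y\in\{-1,1\}$ be a response, $X\in\mathbb R^p$ a predictor, and $\eta(x)=P(Y=1\mid X=x)$ the class probability. Sufficient dimension reduction (SDR; Li, 1991) replaces $X$ by $B^\top X$, where
$$Y\perp X\mid B^\top X .$$
The smallest possible column space of $B$ is the central subspace $\mathcal S_{Y|X}$, of dimension $d$. If it is known and $\eta$ has smoothness $\beta$, the optimal squared error for estimating $\eta$ is of order $n^{-2\beta/(2\beta+d)}$ (Stone, 1982).

For binary responses, a productive approach is to vary the cost of misclassification. If errors on the classes $1$ and $-1$ cost $1-\pi$ and $\pi$, the Bayes rule is $\operatorname{sign}\{\eta(x)-\pi\}$. Shin et al. (2014, 2017) built SDR methods on these rules. Kang and Shin (2022) took the population classifier $f_\pi$ of a Fisher consistent loss and formed the weighted outer product of gradients
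$$M(\pi)=\mathbb E\{\nabla f_\pi(X)\nabla f_\pi(X)^\top\}.$$
They proved that $\int_0^1M(\pi)\,d\pi$ spans $\mathcal S_{Y|X}$ when the gradients exist.

Integration over $\pi$ discards the information about which weight needs which directions. To retain it, we use the following definition. Throughout, $\eta$ is a continuous function on an open convex set $\Omega\subseteq\mathbb R^p$.

**Definition 1 (Bayes Subspace)** *For $\pi\in(0,1)$, let $V_\pi$ be the space of vectors $v$ such that the distributional derivative $\partial_v 1\{\eta>\pi\}$ vanishes on $\Omega$. The Bayes subspace at $\pi$ is $\mathcal S_\pi=V_\pi^\perp$. The Bayes dimension of $\eta$ is $\max_\pi\dim\mathcal S_\pi$.*

Equivalently, $\mathcal S_\pi$ is the smallest subspace such that the Bayes rule is almost everywhere a function of the projection onto it. For $\pi=1/2$ it is the central discriminant subspace of Cook and Yin (2001); see also Lee and Landgrebe (1993) and Yu et al. (2026).

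The Bayes dimension can be much smaller than $d$. Consider the linear binary quantile model (Kordas, 2006),
$$Y=\operatorname{sign}\{a(U)+b(U)^\top X\},\tag{1}$$
where $U$ is uniform on $(0,1)$ and independent of $X$. Let $\Omega$ be a ball about the origin, $a(u)=1/2-u$, and $b(u)=c(1,u,\dots,u^{p-1})^\top$ with $c>0$ small. Then $\eta(x)>\pi$ exactly when $a(\pi)+b(\pi)^\top x>0$. Every Bayes rule is linear, yet $d=p$, so SDR offers no reduction at all.

This raises the question we study. *If every weight poses a $k$-dimensional problem, is the whole problem $k$-dimensional?* We show that, in terms of the exponent of the minimax rate, it is. No assumption on the map $\pi\mapsto\mathcal S_\pi$ is needed, because the nesting of the sets $\{\eta>\pi\}$ supplies enough structure.

The closest earlier work concerns nonlinear index models. With a single fixed index the univariate rate is attainable (Gaïffas and Lecué, 2007), whereas with a general smooth index the exponent depends on $p$ (Juditsky et al., 2009). Kereta et al. (2021) let the index direction change with the response level, through projection onto a $C^2$ curve and a bi-Lipschitz link. For coarsely monotone links of smoothness between $1/2$ and $1$, Wu and Maggioni (2024) gave a fast estimator in the curve model. Its error is the univariate rate, up to a logarithm, plus geometric remainder terms. Cloninger and Klock (2021) treated projections onto manifolds of positive reach, with links of smoothness at most one. For recent developments, see Wu and Maggioni (2026) and Saidi and Kuchibhotla (2026).

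The projection models start from a regular index map. They overlap with our class, but neither contains the other. We assume no index map, monotone link, or lower bound on the gradient, and we allow every $k$ and every smoothness. On the other hand, our estimators use exhaustive search and are not practical algorithms.

Section 2 describes the structure of the Bayes subspaces, and Section 3 gives the minimax rates. Section 4 discusses weight grids and quantile regression, and Section 5 concludes. The proofs are in Appendix A.

## 2. The Family of Bayes Subspaces

In this section, suppose that $X$ has a positive density on $\Omega$.

### 2.1 Foundation

Since $\eta=\int_0^11\{\eta>\pi\}\,d\pi$, the spaces $\mathcal S_\pi$ together span $\mathcal S_{Y|X}$. Suppose that $f_\pi$ is continuously differentiable, has a square integrable gradient, and has the sign of $\eta-\pi$. Then $v^\top M(\pi)v=0$ implies $\partial_vf_\pi=0$, and hence $v\in V_\pi$. Therefore
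$$\mathcal S_\pi\subseteq\operatorname{span}\{M(\pi)\}.$$
Thus $\mathcal S_\pi$ is what Fisher consistency alone guarantees at the weight $\pi$. The logistic loss may reveal more, while the population minimizer of the hinge loss is the Bayes rule itself.

In model (1), $\mathcal S_\pi$ rotates with $\pi$. On the whole space this is impossible, and we can say exactly which families occur.

**Theorem 2** *Let $\Omega=\mathbb R^p$ and let $I\subseteq(0,1)$ be a nonempty open interval. A family of subspaces $(\mathcal S_\pi)_{\pi\in I}$ consists of the Bayes subspaces of some continuous $\eta$ with Lebesgue null level sets and $(\inf\eta,\sup\eta)=I$ if and only if*

*(a) each $\pi_0\in I$ has a neighborhood on which $\mathcal S_\pi\supseteq\mathcal S_{\pi_0}$, and*

*(b) $\bigcap_{\pi\in I}\mathcal S_\pi\ne\{0\}$.*

*In that case the family takes countably many values, and $\eta$ can be chosen infinitely differentiable.*

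The subspace can therefore change only by losing or gaining directions. Models (I)–(III) of Kang and Shin (2022) illustrate this. In each of them, $\mathcal S_{1/2}=\operatorname{span}(e_1)$, while $\mathcal S_\pi=\operatorname{span}(e_1,e_2)$ for $\pi\ne1/2$.

This rigidity does not bound $d$. Take $\mathcal S_\pi=\operatorname{span}(e_1,e_j)$ on disjoint open intervals $I_2,\dots,I_p$, and $\mathcal S_\pi=\operatorname{span}(e_1)$ elsewhere. Theorem 2 gives a smooth model with Bayes dimension two and $d=p$.

### 2.2 A Sequential Reduction

A reduction to $k$ variables is still possible if each direction may depend on the projections already observed.

**Theorem 3** *Let $\Omega=\mathbb R^p$ and let $\eta$ have Bayes dimension at most $k\le p$. There are orthonormal vectors $b_1,\ b_2(z_1),\ \dots,\ b_k(z_1,\dots,z_{k-1})$, each a Borel function with countably many values, such that the recursively defined coordinates $z_j=b_j^\top x$ satisfy*
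$$\eta(x)=\eta(z_1b_1+\dots+z_kb_k)\qquad\text{for all }x.$$
*In particular, $Y\perp X\mid(Z_1,\dots,Z_k)$, where $Z_j=b_j^\top X$.*

The proof measures a common direction, restricts $\eta$ to the resulting hyperplane, and repeats. It resembles the construction of decision trees from certificates (Blum and Impagliazzo, 1987).

## 3. Estimation under a Bound on the Bayes Dimension

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $n\ge2$. Write $P$ for the law of $X$ and $\|\cdot\|_P$ for the $L^2(P)$ norm. A density is no longer required.

### 3.1 Formulation

We use the loss $\|\hat\eta-\eta\|_P^2$. For $\hat\eta$ with values in $[0,1]$, this is twice the integral over $\pi$ of the excess weighted risk of $\operatorname{sign}(\hat\eta-\pi)$ (cf. Langford and Zadrozny, 2005). It therefore measures performance at all weights together. Our estimators have the form
$$\hat\eta\in\operatorname*{argmin}_{g\in\mathcal G}\sum_{i=1}^n\Big\{\frac{1+Y_i}2-g(X_i)\Big\}^2,\tag{2}$$
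where the finite set $\mathcal G$, constructed in Appendix A, does not depend on $P$.

Fix $\beta,L>0$ and $1\le k\le p$, and put $r=\lceil\beta\rceil-1$. Let $\mathbb B$ be the closed unit ball. We use the following conditions.

(C1) The function $\eta:\Omega\to[0,1]$ satisfies $\|D^j\eta(x)\|\le L$ for $1\le j\le r$, and $\|D^r\eta(x)-D^r\eta(y)\|\le L|x-y|^{\beta-r}$, in operator norm.

(C2) The Bayes dimension of $\eta$ is at most $k$.

(C3) $\Omega=\{x:|x|<2\}$ and $P(\mathbb B)=1$.

(C3′) $\Omega=\mathbb R^p$, and $P(|b^\top X|>t)\le2e^{-t^2/2}$ for all unit vectors $b$ and all $t>0$.

Condition (C3) asks that the model hold on a neighborhood of the support of $X$. It allows rotating subspaces, as in (1).

### 3.2 Asymptotic Analysis

Let $R_n=\inf_{\hat\eta}\sup_{\eta,P}\mathbb E\|\hat\eta-\eta\|_P^2$, where the supremum is over the pairs satisfying the stated conditions.

**Theorem 4** *Under (C1), (C2) and (C3),*
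$$c\,n^{-\frac{2\beta}{2\beta+k}}\le R_n\le n^{-\frac{2\beta}{2\beta+k}}\exp\big(C\sqrt{\log n}\big),$$
*where $c,C>0$ depend only on $p,k,\beta,L$. An estimator of the form (2) attains the upper bound.*

On the whole space, the sequential reduction also gives the dependence on $p$.

**Theorem 5** *Under (C1), (C2) and (C3′), let $k\le p\le n$ and*
$$\rho_{n,p}=n^{-\frac{2\beta}{2\beta+k}}+\Big(\frac pn\Big)^{\frac{2\beta}{2\beta+\min\{\beta,\,k-1\}}}.$$
*Then*
$$c\,(\log n)^{-2\beta-2}\rho_{n,p}\le R_n\le C(\log n)^{1+k/2}\rho_{n,p},$$
*where $c,C>0$ depend only on $k,\beta,L$. An estimator of the form (2) attains the upper bound, and the lower bound holds for $P=N(0,I_p)$.*

Three comments are in order. First, Theorem 4 does not follow by describing the Bayes rules one by one. Accuracy $\epsilon$ would require about $1/\epsilon$ rules, which already exceeds the available $\epsilon^{-k/\beta}$ parameters when $\beta>k$. We show instead that $\eta$ is nearly constant on each of $h^{-k-o(1)}$ long, thin ellipsoids whose union comes within $h^{1-o(1)}$ of every point. Smoothness then determines $\eta$ in the gaps.

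Second, the last term of $\rho_{n,p}$ is the cost of learning the directions. For $k=1$ it is $p/n$, since Theorem 3 then gives a single index. For $k\ge2$ it is polynomially larger. It stops growing with $k$ at $(p/n)^{2/3}$, once $k\ge\beta+1$.

Third, under (C3′), consistent estimation is possible with $p$ as large as $n$ divided by a power of $\log n$, even when $\mathcal S_{Y|X}=\mathbb R^p$.

## 4. Additional Issues

### 4.1 The Grid of Weights

In the setting of Theorem 2, property (a) shows that the Bayes subspaces at any dense set of weights span $\mathcal S_{Y|X}$. If their dimension is constant on $I$, any single weight in $I$ suffices.

No finite grid suffices for all smooth models. Given a relatively closed proper subset $D$ of $I$, take $\mathcal S_\pi=\operatorname{span}(e_1)$ on $D$ and $\mathcal S_\pi=\mathbb R^p$ elsewhere. This family satisfies (a) and (b).

### 4.2 Central Quantile Subspaces

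For a real response with conditional quantiles $Q_\tau(x)$, the analogue of $\mathcal S_\pi$ is the central quantile subspace, the smallest subspace through which $Q_\tau$ factors (Luo et al., 2014; Christou, 2020). Kong and Xia (2014) pool these directions over $\tau$. It is well known that linear quantile functions on $\mathbb R^p$ must be parallel to avoid crossing (see Bondell et al., 2010). The following extends that fact to arbitrary links and dimensions.

**Corollary 6** *Suppose that $X$ has a positive density on $\mathbb R^p$ and that $\tau\mapsto Q_\tau(x)$ is continuous for almost every $x$. Then the central quantile subspaces satisfy (a). In particular, they coincide on every interval of levels on which their dimension is constant.*

## 5. Concluding Remarks

The largest dimension needed by a single weight determines the minimax exponent for the whole class probability. Pooling over weights identifies the central subspace, but its dimension can overstate the difficulty of prediction by an arbitrary amount.

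We do not know whether the factor $\exp(C\sqrt{\log n})$ in Theorem 4 can be removed, or whether the exponent survives when the support of $X$ reaches the boundary of $\Omega$. Finding an efficient algorithm with these rates also remains open.

## Appendix A. Technical Proofs

Constants $c,C$ may change from line to line and have the dependence stated in the theorem being proved.

### A.1 Proofs of Theorems 2 and 3 and Corollary 6

Since $\Omega$ is convex, $v\in V_\pi$ means that for each $t$, the indicator $1\{\eta>\pi\}$ agrees at $x$ and $x+tv$ for almost every $x$ with both points in $\Omega$.

**Lemma 7** *Let $\pi_1>\dots>\pi_s$ and $v_i\in V_{\pi_i}$. Suppose that $x_i=x+v_1+\dots+v_i$ lies in $\Omega$ for $0\le i\le s$. If $\eta(x)>\pi_1$, then $\eta(x_s)\ge\pi_s$.*

**Proof** If $\eta(x_{i-1})>\pi_i$, then $\eta>\pi_i$ near $x_{i-1}$, and hence almost everywhere near $x_i$. By continuity, $\eta(x_i)\ge\pi_i$. Since the levels decrease strictly, we can iterate. ■

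For the rest of this subsection, let $\Omega=\mathbb R^p$. For an affine subspace $F=z+T^\perp$, where $T$ is a linear subspace, put $I_F=(\inf_F\eta,\sup_F\eta)$. Call $F$ *admissible* if $T\subseteq\mathcal S_\pi$ for all $\pi\in I_F$. The whole space is admissible.

**Lemma 8** *Suppose that $F$ is admissible and $\eta$ is not constant on $F$. Then $W_F=\bigcap_{\pi\in I_F}\mathcal S_\pi$ contains a unit vector $b\perp T$, and every slice $F\cap\{b^\top x=t\}$ is admissible. Under (C2), $\eta$ is constant on every admissible $F$ of codimension $k$.*

**Proof** If no such $b$ exists, then $W_F=T$. Hence $V_{\pi_1}+\dots+V_{\pi_s}=T^\perp$ for finitely many levels $\pi_1>\dots>\pi_s$ in $I_F$. Choose $x,y\in F$ with $\eta(x)>\pi_1$ and $\eta(y)<\pi_s$. Writing $y-x=\sum_i v_i$ with $v_i\in V_{\pi_i}$ contradicts Lemma 7.

A slice $F'$ has $I_{F'}\subseteq I_F$, so it is admissible. Finally, $\dim\mathcal S_\pi\ge\dim T+1$ for $\pi\in I_F$, which gives the last assertion. ■

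**Proof of Theorem 2.** *Necessity.* Lemma 8 with $F=\mathbb R^p$ gives (b).

For (a), put $g_\pi=1\{\eta>\pi\}$. This family is uniformly bounded, monotone in $\pi$, and continuous in $L^1_{\rm loc}$. Suppose that $\pi_j\to\pi_0$ and $V_{\pi_j}\not\subseteq V_{\pi_0}$. Choose unit vectors $u_j\in V_{\pi_j}+V_{\pi_0}$ orthogonal to $V_{\pi_0}$. Along a subsequence, $u_j$ converges to a unit vector $u\perp V_{\pi_0}$.

If $g\le g'$ are invariant under translation by $v$ and $v'$ respectively, then almost everywhere
$$g(x)=g(x+v)\le g'(x+v)=g'(x+v+v').$$
Applying this to the ordered pair formed by $g_{\pi_0}$ and $g_{\pi_j}$ gives, for every $t$,
$$\min(g_{\pi_0},g_{\pi_j})(x)\le\max(g_{\pi_0},g_{\pi_j})(x+tu_j)\quad\text{a.e.}$$
Passing to the limit in $L^1_{\rm loc}$ yields $g_{\pi_0}(x)\le g_{\pi_0}(x+tu)$ almost everywhere. The same inequality for $-t$ gives equality. Thus $u\in V_{\pi_0}$, a contradiction.

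*Countability.* By (a), the family is locally constant on each set $\{\pi:\dim\mathcal S_\pi=j\}$. By the Lindelöf property, it takes countably many values on each of these sets.

*Sufficiency.* Take a unit vector $e$ in the intersection in (b), and write $x=te+w$ with $w\perp e$. Choose countably many nonzero vectors $\omega_j\perp e$, distinct up to sign, that include a basis of every $\mathcal S_\pi\cap e^\perp$. Let $\Phi:\mathbb R\to I$ be an increasing smooth diffeomorphism.

By (a), the set $\{s:\omega_j\in\mathcal S_{\Phi(s)}\}$ is open. Choose a bounded smooth $\phi_j\ge0$, with bounded derivatives, that is positive exactly on this set. Define
$$G(s,w)=s+\sum_{j\ge1}\phi_j(s)\sin(\omega_j^\top w).$$
Scale $\phi_j$ so that the $j$th summand and its partial derivatives up to order $j$ are bounded by $2^{-j-1}$. Then $G$ is smooth, $|G-s|\le1/2$, and $\partial_sG\ge1/2$. The equation $t=G(s,w)$ therefore defines a smooth function $s(x)$. Put $\eta(x)=\Phi(s(x))$. Its range is $I$, its level sets are graphs, and
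$$\{\eta>\Phi(s)\}=\{t>G(s,w)\}.$$

A vector $ae+y$, with $y\perp e$, lies in $V_{\Phi(s)}$ exactly when $G(s,w+\lambda y)=G(s,w)+\lambda a$ for all $w$ and $\lambda$. Boundedness forces $a=0$. By uniqueness of the coefficients of an absolutely convergent trigonometric series, the remaining condition is $\omega_j^\top y=0$ whenever $\phi_j(s)>0$. Hence the Bayes subspace at $\Phi(s)$ is the prescribed one. ■

**Proof of Corollary 6.** The proof of (a) used only boundedness, monotonicity and $L^1_{\rm loc}$ continuity of the family. Apply it to $g_\tau=\arctan Q_\tau$. ■

**Proof of Theorem 3.** Start from $F=\mathbb R^p$. At each step, choose a unit vector $b\in W_F\cap T^\perp$ by a fixed rule depending only on $(T,W_F)$, and pass to the slice containing $x$. If $I_F$ is empty, take $W_F=\mathbb R^p$. By Lemma 8, $\eta$ is constant on the affine subspace reached after $k$ steps. That subspace contains both $x$ and $\sum_jz_jb_j$.

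It remains to check measurability. For fixed $T$, the endpoints of $I_{z+T^\perp}$ are semicontinuous in $z$. An intersection of subspaces is attained by finitely many of them. Hence $W_F$ is unchanged when the endpoints of $I_F$ are rounded inward to a sufficiently fine dyadic grid. It follows that $W_F$ is a Borel function of $z$ with countably many values. Induction on the step completes the proof. ■

### A.2 Two Standard Tools

**Lemma 9** (Györfi et al., 2002, Theorem 7.1) *If $\mathcal G$ is a finite set of functions with values in $[0,1]$, then (2) satisfies*
$$\mathbb E\|\hat\eta-\eta\|_P^2\le2\min_{g\in\mathcal G}\|g-\eta\|_P^2+C(1+\log|\mathcal G|)/n,$$
*where $C$ is an absolute constant.*

**Lemma 10** *Let $\eta_\sigma$, $\sigma\in\{-1,1\}^N$, take values in $[1/4,3/4]$, and let $H$ denote Hamming distance. Suppose that $n\Delta\le1$ and*
$$c_0\Delta H(\sigma,\sigma')\le\|\eta_\sigma-\eta_{\sigma'}\|_P^2\le\Delta H(\sigma,\sigma').$$
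*Then the minimax risk over this family is at least $c\,c_0N\Delta$, where $c>0$ is an absolute constant.*

**Proof** Neighboring experiments have Kullback–Leibler divergence at most $16n\Delta/3\le16/3$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\sigma$ has worst-case expected Hamming error at least $cN$. Replacing $\hat\eta$ by the nearest $\eta_\sigma$ multiplies its squared error by at most four. ■

### A.3 Proof of Theorem 4

Let $h>0$ be sufficiently small, and set
$$\epsilon=h^\beta,\qquad\delta=h^{\max(\beta,1)},\qquad\Lambda=\exp\sqrt{\log(1/h)}.$$
By (C1), $|\eta(x)-\eta(y)|\le L\epsilon$ whenever $|x-y|\le\delta$.

A *cell* is an ellipsoid $E=\{x:\|x-z\|_E\le1\}$, where $\|\cdot\|_E$ comes from an inner product. Its *core* is $\{x:\|x-z\|_E\le1/2\}$.

**Lemma 11** *Under (C1)–(C3), there is a collection of at most $h^{-k}\Lambda^C$ cells in $\Omega$ such that*

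*(i) $\max_E\eta-\min_E\eta\le L\epsilon$ for each cell $E$;*

*(ii) every point of $\mathbb B$ is within $Ch\log\Lambda$ of the core of some cell;*

*(iii) $\|u\|_E\le|u|/(\delta h)$ for each cell $E$ and all $u$.*

**Proof** We construct generations of cells. Generation zero consists of at most $C\Lambda^p$ balls, with norm $2\Lambda|u|$ and centers in $\mathbb B$, whose cores cover $\mathbb B$. Each child will be contained in its parent and have a larger norm. Consequently every cell satisfies
$$x\in E,\quad\|u\|_E\le\Lambda\quad\Longrightarrow\quad|x+u|\le1+\frac1{2\Lambda}+\frac12<2.\tag{3}$$
Put $J_E=(\min_E\eta+L\epsilon,\ \max_E\eta)$. If $J_E$ is empty, then $E$ satisfies (i), and we declare it terminal. Otherwise we split it as follows.

*Step 1: an approximate common direction.* Define the symmetric convex set
$$K=\operatorname{conv}\Big(\bigcup_{\pi\in J_E}\{v\in V_\pi:\|v\|_E\le\Lambda\}\Big)+\delta\mathbb B.$$
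Let $x$ maximize and $y$ minimize $\eta$ on $E$. We claim that $y-x\notin K$. Otherwise, after collecting terms with equal levels, we could write
$$y-x=v_1+\dots+v_s+w,\qquad v_i\in V_{\pi_i},\qquad\sum_i\|v_i\|_E\le\Lambda,\qquad|w|\le\delta,$$
with $\pi_1>\dots>\pi_s$ in $J_E$. By (3), Lemma 7 applies and gives $\eta(y-w)\ge\pi_s>\eta(y)+L\epsilon$. This contradicts $|w|\le\delta$.

Separate $y-x$ from $K$ by a linear functional $\ell$, normalized so that $\sup_{\|u\|_E\le1}|\ell(u)|=1$. Since $\|y-x\|_E\le2$, we have $|\ell|\le2$ on $K$. Therefore
$$|\ell(v)|\le\frac{2\|v\|_E}\Lambda\quad(v\in V_\pi,\ \pi\in J_E),\qquad|\ell(u)|\le\frac{2|u|}\delta\quad(u\in\mathbb R^p).\tag{4}$$

*Step 2: the children.* All children $E'$ of $E$ have the norm
$$\|u\|_{E'}^2=4\{\|u\|_E^2+\Lambda^2\ell(u)^2\}.$$
Let $D=\{u:\|u\|_{E'}\le1/2\}+h\mathbb B$. For their centers, take a maximal set of points $z_i$ in the core of $E$ such that $z_i-z_j\notin D$ for $i\ne j$.

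Since $\|u\|_{E'}\ge2\|u\|_E$, each child lies in $E$, and so $J_{E'}\subseteq J_E$. By maximality, every point of the core of $E$ is within $h$ of the core of a child. The sets $z_i+D/2$ are disjoint subsets of $E+h\mathbb B$, and $E_i'+h\mathbb B\subseteq z_i+2D$. Hence
$$\sum_i\operatorname{vol}(E'_i+h\mathbb B)\le4^p\operatorname{vol}(E+h\mathbb B).\tag{5}$$

*Step 3: the number of generations.* Each child has volume
$$2^{-p}(1+\Lambda^2)^{-1/2}\operatorname{vol}(E)\le\operatorname{vol}(E)/\Lambda.$$
On the other hand, (4) gives $\|u\|_{E'}\le2\|u\|_E+4\Lambda|u|/\delta$. By induction, a cell of generation $m$ satisfies
$$\|u\|_E\le2\Lambda5^m|u|/\delta.\tag{6}$$
It therefore contains a ball of radius $\delta5^{-m}/(2\Lambda)$. Comparing volumes gives $(\delta5^{-m})^p\le\Lambda^{-m}$, so
$$m\le\frac{p\log(1/\delta)}{\log\Lambda-p\log5}\le C\log\Lambda.\tag{7}$$
The construction thus terminates, and we take the terminal cells as our collection. Step 2 and (7) give (ii). For small $h$, (6) and (7) give (iii).

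*Step 4: the number of cells.* Let $E$ have generation $m\ge1$, and choose $\pi$ in the interval $J$ of its parent. This level belongs to the intervals of all its ancestors. By (4), each split multiplies the norm of a vector in $V_\pi$ by at most $2\sqrt5<5$. Since $\dim V_\pi\ge p-k$, the cell contains a $(p-k)$-dimensional disk of radius $5^{-m}/(2\Lambda)$. This is also true for $m=0$. It follows that
$$\operatorname{vol}(E+h\mathbb B)\ge c\,h^k(5^m\Lambda)^{-p}.$$
By (5), these volumes sum to at most $C4^{pm}\Lambda^p$ over generation $m$. That generation therefore has at most $C20^{pm}\Lambda^{2p}h^{-k}$ cells. Summing over the range (7) proves the lemma. ■

The next lemma is a sampling inequality of a familiar kind (see Narcowich et al., 2005).

**Lemma 12** *Let $g$ be the difference of two functions satisfying (C1) on $\{|x|<2\}$. Suppose that every point of $\mathbb B$ is within $t$ of a point where $|g|\le a$. If $t$ is sufficiently small, then $\sup_{\mathbb B}|g|\le2a+Ct^\beta$.*

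**Proof** By equivalence of norms and scaling, there is $C_0\ge1$ such that
$$\sup_{B'}|\nabla q|\le C_0s^{-1}\sup_B|q|$$
for every polynomial $q$ of degree at most $r$, every ball $B$ of radius $s$, and its concentric double $B'$.

Given $x\in\mathbb B$, choose a closed ball $B\subseteq\mathbb B$ of radius $2C_0t$ containing $x$. Let $q$ be the Taylor polynomial of $g$ at $x$, of degree $r$. Then $|g-q|\le Ct^\beta$ on $B'$, and hence
$$\sup_B|q|\le a+Ct^\beta+\tfrac12\sup_B|q|.$$
The result follows because $g(x)=q(x)$. ■

**Upper bound.** Fix a $(\delta h/2)$-net $\Gamma\subset\Omega$ with $|\Gamma|\le h^{-C}$. To each $\eta$ in the class, attach the list of pairs
$$\big(E\cap\Gamma,\ \lfloor\min\nolimits_E\eta/\epsilon\rfloor\big),$$
where $E$ runs through its cells from Lemma 11. Ellipsoids form a VC class, so Sauer's lemma bounds the number of possible pairs by $h^{-C}$. The logarithm of the number of possible lists is therefore at most $h^{-k}\Lambda^C$.

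Two functions with the same list differ by at most $(L+1)\epsilon$ on the union of the sets $E\cap\Gamma$. By (iii), each point of a core is within $\delta h/2$ of that union. By (ii) and Lemma 12, the two functions differ by at most $C(h\log\Lambda)^\beta$ on $\mathbb B$.

Let $\mathcal G$ contain one function for each list that occurs. Lemma 9 bounds the risk by
$$C(h\log\Lambda)^{2\beta}+Ch^{-k}\Lambda^C/n.$$
Take $h=n^{-1/(2\beta+k)}$. Bounded values of $n$ are covered by enlarging $C$.

**Lower bound.** This is the usual construction in $k$ variables. Let $P$ be uniform on $\mathbb B$, and put $h=\lceil n^{1/(2\beta+k)}\rceil^{-1}$. Divide $[0,1/(2\sqrt k)]^k$ into $N=h^{-k}$ equal cubes, and place a rescaled copy $\chi_i$ of a fixed smooth bump inside each. For small $c$, the functions
$$\eta_\sigma(x)=\tfrac12+ch^\beta\sum_i\sigma_i\chi_i(x_1,\dots,x_k)$$
satisfy (C1) and (C2). Lemma 10 applies with $\Delta\asymp h^{2\beta+k}$ and gives $R_n\ge ch^{2\beta}$. ■

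### A.4 Proof of Theorem 5

**Upper bound.** Let $\epsilon^2$ be the larger of the two terms of $\rho_{n,p}$, so that $n^{-1/2}\le\epsilon\le1$. Put $h=\epsilon^{1/\beta}$.

On each interval $[ih,(i+1)h]$, interpolate a univariate function by a polynomial at the nodes $ih,\dots,(i+r+1)h$. The interpolant is continuous and has the form $\sum_jf(jh)\phi(t/h-j)$, where $\phi$ is a fixed Lipschitz function supported in $[-r-1,1]$. The scheme reproduces polynomials of degree $r$. Hence, if $f$ is the restriction of $\eta$ to a line, parametrized by length, then
$$\Big|f(t)-\sum_jf(jh)\phi(t/h-j)\Big|\le C\epsilon,\qquad\sum_j|\phi(t/h-j)|\le C.\tag{8}$$

*Step 1: an approximating tree.* Put $A=C_1\sqrt{\log n}$, with $C_1$ large, and $D=\lceil A/h\rceil+r+1$. We build a tree of admissible affine subspaces $F$, with root $\mathbb R^p$. Each node carries a function $g_F$ that approximates $\eta\circ\Pi_F$, where $\Pi_F$ is the orthogonal projection onto $F$.

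If $I_F$ contains no multiple of $\epsilon$, then $F$ is a leaf. We take the constant $g_F=\epsilon\lfloor\inf_F\eta/\epsilon\rfloor$, which has error at most $\epsilon$.

Otherwise, choose $\pi_F\in I_F\cap\epsilon\mathbb Z$ and a vector $b_F$ from Lemma 8. Note that $b_F\in\mathcal S_{\pi_F}$. The children of $F$ are $F_j=F\cap\{b_F^\top x=jh\}$ for $|j|\le D$, and we set
$$g_F(x)=\sum_{|j|\le D}\phi(b_F^\top x/h-j)\,g_{F_j}(x).$$
By Lemma 8 the depth is at most $k$. Thus there are at most $CD^k$ nodes, of which at most $CD^{k-1}$ are internal. Let $g$ be the function at the root.

Since $\Pi_{F_j}x=\Pi_Fx+(jh-b_F^\top x)b_F$, (8) shows that whenever $|b_F^\top x|\le A$,
$$|g_F(x)-\eta(\Pi_Fx)|\le C\epsilon+C\max_j|g_{F_j}(x)-\eta(\Pi_{F_j}x)|.$$
Therefore $|g(x)-\eta(x)|\le C\epsilon$ if $|b_F^\top x|\le A$ at all internal nodes. By (C3′), this condition fails with probability at most $CD^{k-1}e^{-A^2/2}\le C\epsilon^2$. Also $|g|\le C$ everywhere, by (8). It follows that $\|g-\eta\|_P\le C\epsilon$.

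*Step 2: counting.* The function $g$ is a sum over leaves of a constant in $[0,1]$ times at most $k$ factors $\phi(b_F^\top x/h-j)$. Condition (C3′) gives $\mathbb E(u^\top X)^2\le4|u|^2$. Changing each $b_F$ by at most $\xi$ therefore changes $g$ by at most $CD^k\xi/h$ in $L^2(P)$. So it suffices to record the directions to accuracy $n^{-C}$.

The shape of the tree and its leaf values take $CD^k\log n$ bits. The directions can be recorded in either of two ways.

- Record each direction separately. This takes $CpD^{k-1}\log n$ bits.
- Record a rounded orthonormal basis of $\mathcal S_\pi$ for each $\pi\in(0,1)\cap\epsilon\mathbb Z$. At each internal node, record $\pi_F$ and the at most $k$ rounded coordinates of $b_F$ in that basis. This takes $C(p/\epsilon+D^{k-1})\log n$ bits.

Use the shorter code, and let $\mathcal G$ consist of all decoded functions, truncated to $[0,1]$. Then $\min_{g\in\mathcal G}\|g-\eta\|_P\le C\epsilon$, and
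$$\log|\mathcal G|\le C(\log n)^{1+k/2}\big\{\epsilon^{-k/\beta}+p\,\epsilon^{-\min(\beta,k-1)/\beta}\big\}\le C(\log n)^{1+k/2}n\epsilon^2.$$
Lemma 9 gives the upper bound.

**Lower bound.** Let $P=N(0,I_p)$. The bump construction of Section A.3 applies unchanged and gives the first term of $\rho_{n,p}$.

For the second term, let $W$ be standard normal and $|u|=|u'|\le1$. The identity $\mathbb E\sin(u^\top W)\sin(u'^\top W)=e^{-|u|^2}\sinh(u^\top u')$ and the Lipschitz property of the sine give
$$e^{-1}|u-u'|^2\le\mathbb E\{\sin(u^\top W)-\sin(u'^\top W)\}^2\le|u-u'|^2.\tag{9}$$
If $k=1$, apply Lemma 10 to $\frac12+c\sin(u^\top x)$ with $u\in\{\pm n^{-1/2}\}^p$. This gives $R_n\ge cp/n$.

Now let $m=k-1\ge1$. Write $x=(z,w)\in\mathbb R^m\times\mathbb R^{p'}$, where $p'=p-m\ge p/k$. Following the idea of Whitney (1935), we build a smooth function of $z$ with many plateaus at distinct heights. Each plateau can then carry its own direction in $w$.

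*Step 1: the plateaus.* Fix an integer $q\ge1$, and put $J=2^{mq}$ and $\gamma=1/(32q)$. Choose a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ with $|\psi^{(j)}|\le C_jq^j$ that equals $\lfloor2t\rfloor\bmod2$ whenever $\operatorname{dist}(t,\frac12\mathbb Z)\ge\gamma$. Thus $\psi(2^{l-1}t)$ is the $l$th binary digit of $t$ unless $\operatorname{dist}(t,2^{-l}\mathbb Z)<2\gamma2^{-l}$. Define
$$G(z)=\sum_{l=1}^q\sum_{j=1}^m2^{m(q-l)+j-1}\,\psi(2^{l-1}z_j).$$

Call a dyadic interval of length $2^{-q}$ in $[0,1]$ *good* if its middle half avoids the exceptional sets for all $l\le q$. Points of the middle half are at distance at least $2^{-q}/4$ from $2^{-l}\mathbb Z$. So if an interval fails at $l$, the whole interval lies within $8\gamma2^{-l}$ of $2^{-l}\mathbb Z$. The intervals that fail therefore have total length at most $16\gamma q=1/2$.

Consequently there are at least $2^{-m}J$ cubes that are products of good intervals. On the concentric cube of half the side length, $G$ is a constant integer $i$, whose binary digits identify the cube. Let $\chi_i$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported in this smaller cube.

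*Step 2: the hypotheses.* For $u_i\in\{\pm p'^{-1/2}\}^{p'}$, with all the signs collected in $\sigma$, put
$$\eta_\sigma(z,w)=\tfrac12+a\Big\{G(z)+\tfrac13\sum_i\chi_i(z)\sin(u_i^\top w)\Big\}.$$
On the support of $\chi_i$, the expression in braces lies in $[i-\frac13,i+\frac13]$. These intervals are disjoint, and off the supports $\eta_\sigma$ does not depend on $w$. Each Bayes rule is therefore a function of $z$ and at most one $u_i^\top w$. This proves (C2).

If a function has derivatives of orders $0\le j\le r+1$ bounded by $B\lambda^j$, with $\lambda\ge1$, then it satisfies the derivative bounds in (C1) with constant $2B\lambda^\beta$. For the expression in braces, that constant is thus at most
$$C\sum_{l=1}^q2^{m(q-l)}(q2^l)^\beta+C2^{q\beta}\le Cq^{\beta+1}J^\alpha,\qquad\alpha=\max(1,\beta/m).$$
This bound does not depend on $p$, because $|u_i|=1$ and the bumps have disjoint supports. Taking $a=cq^{-\beta-1}J^{-\alpha}$ with $c$ small ensures (C1) and $1/4\le\eta_\sigma\le3/4$.

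*Step 3: the risk.* We have $\int\chi_i^2\,dP\asymp1/J$, so (9) gives
$$\|\eta_\sigma-\eta_{\sigma'}\|_P^2\asymp\frac{a^2}{Jp'}\,H(\sigma,\sigma'),$$
and the number of signs is $N\asymp Jp'$. Choose the smallest $q\ge1$ with $J^{2\alpha+1}\ge n/p$. Then $q\le C\log n$ and $J\le2^m(n/p)^{1/(2\alpha+1)}$. For small $c$, the requirement $n\Delta\le1$ of Lemma 10 holds. We obtain
$$R_n\ge ca^2\ge c(\log n)^{-2\beta-2}(p/n)^{2\alpha/(2\alpha+1)}.$$
Since $2\alpha/(2\alpha+1)=2\beta/(2\beta+\min\{\beta,k-1\})$, the proof is complete. ■
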